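# The Value of a Shuffled Deck: Near-Tight Error Bounds for Single-Message Summation in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a preprocessing step that Wu et al. recently added to the shuffle model of differential privacy. The analyzer chooses a multiset of auxiliary inputs, which we call a *deck*, and the shuffler deals one card to each user. Wu et al. use this step to gain constant factors in frequency estimation. We ask how much accuracy it can buy when each user sends only one message.

We answer this question for summing $n$ vectors in $[0,1]^d$, where $d$ is fixed and all users run the same randomizer. Let $\varepsilon\le1$ be constant and let $\delta\le 1/10$ be inverse-polynomial in $n$. With at most $M$ distinct cards, $3\le M\le n$, the optimal mean squared error is, up to polylogarithmic factors,
$$\Psi_d(n,M)=n^{d/(d+2)}M^{-2/d}+\big(nM^{-2/d}\big)^{\max\{0,\,1-2/d\}}.$$
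A deck therefore breaks the $n^{d/(d+2)}$ barrier of the standard single-message model. The best deck gives polylogarithmic error for $d\le2$ and error $n^{(1-2/d)^2}$ for $d\ge3$. Our protocol is unbiased, and $m$ corrupted users can shift its estimate of the mean by only $O(m/n)$. The lower bound holds for arbitrary analyzers.

## 1 Introduction

In the shuffle model, users randomize their data and a shuffler removes the link between messages and senders [9]. One message per user is the cheapest form of the model, and its limits are well understood. The optimal mean squared error (MSE) is $\Theta(n^{1/3})$ for real summation [3] and $\Theta(n^{d/(d+2)})$ in fixed dimension $d$ [2]. More messages reduce the error, but they can also give a corrupted user more room to poison the result.

Wu et al. [19] use the shuffler in a different way. Before the users report, it permutes a known multiset of flags and hands one flag to each user. The analyzer knows which flags exist but not who holds them. The flags balance the noise in a multi-message histogram protocol and reduce its measured error by up to a factor of about two.

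This step never touches the data, and it hides nothing but a permutation. It is natural to expect that it affects only constants. We show that it changes the exponent of the single-message error, and we determine the new exponent for every number of distinct cards. Table 1 summarizes the result for the best deck.

**Table 1:** Optimal single-message MSE for summation on $[0,1]^d$, up to polylogarithmic factors, for constant $\varepsilon\le 1$ and inverse-polynomial $\delta\le1/10$.

| Dimension | No deck [2, 3] | Best deck (Thms. 1 and 2) | Distinct cards used |
|---|---|---|---|
| $1$ | $n^{1/3}$ | $1$ | $n^{1/6}$ |
| $2$ | $n^{1/2}$ | $1$ | $n^{1/2}$ |
| $3$ | $n^{3/5}$ | $n^{1/9}$ | $n$ |
| $4$ | $n^{2/3}$ | $n^{1/4}$ | $n$ |
| $d\ge3$ | $n^{d/(d+2)}$ | $n^{(1-2/d)^2}$ | $n$ |

In our protocol, each card names a cube, and its holder draws noise uniformly from that cube. Most cubes are tiny, so the total noise is almost a known constant. Yet one user's noise looks nearly uniform on a much larger cube, even given everyone else's noise.

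The lower bound is harder, because the analyzer need not be linear and the messages are not identically distributed. We insert artificial messages, called *probes*, and track how well an observer can recognize them. Privacy implies that a few probes cannot be recognized, while counting implies that $n$ probes can. We show that an accurate analyzer would prevent this transition.

**Contributions.** For fixed $d$, we prove the following.

- **A poisoning-resilient one-message protocol.** It attains MSE $\tilde O(\Psi_d(n,M)/\varepsilon^2)$ for $M\ge3$ and sufficiently large $n$ (Theorem 1). For real summation with $M\ge n^{1/6}$, the MSE is $O(\varepsilon^{-2}\log(n/\delta))$. When $\delta\le1/n$, this is the error order that Wu et al. obtain for bits with up to two messages.
- **A matching lower bound.** Every $(1,1/10)$-DP protocol with one card and one message per user has MSE $\Omega(\Psi_d(n,M)/\log^6 n)$ (Theorem 2). In particular, flags of constant length cannot change the single-message exponent.

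## 2 Related Work

**Single-message summation.** Balle et al. [3] introduced the privacy blanket and settled real summation without preprocessing. Asi et al. [2] extended both bounds to vectors. Takagi and Liew [17] study the choice of randomizer for vector means in the same model. Our protocol uses the blanket idea, and Lemma 4 adapts the reconstruction attack of Asi et al.

**More messages and poisoning.** Split-and-mix [14] gives real summation with MSE $O(1/\varepsilon^2)$, but one corrupted user can ruin the output [4]. Ghazi et al. [11] attain this error with $1+o(1)$ messages on average and no worst-case limit. The recursive protocol of Balle et al. [4] has bounded poisoning influence. Its MSE is $O(n^{1/9})$ with two messages and $O((\log\log n)^2\log(1/\delta)/\varepsilon^2)$ with $O(\log\log n)$ messages. Wang et al. [18] study poisoning defenses for shuffle protocols. These works do not use a dealt deck.

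**Preprocessing.** The model, and the idea of letting a card assign a noise bin, are due to Wu et al. [19]. Beimel et al. [5] show that two rounds of multi-message shuffling support general secure computation with an honest majority. In our setting, users send nothing in the first round and one message in the second.

**Techniques.** Our deck resembles a perturbed lattice. Holroyd and Soo [13] and Peres and Sly [16] showed that such a lattice can hide a missing point in dimension three, though not in dimensions one and two under Gaussian noise. Peres and Sly also pass a discrepancy through a sequence of scales, as our deck does. The lower bound uses Hoeffding's projection [12] and strongly Rayleigh measures [1, 7]. It also reveals a few variables at a time, in the spirit of Montanari [15].

## 3 Preliminaries

Throughout, $d$ is the dimension. The constants $c,C$ and those in $O(\cdot)$ depend only on $d$. Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and the variance of a vector is the sum of its coordinate variances. We write $+$ for the union of multisets.

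### 3.1 Model

**Definition 1 ($M$-card protocol).** A protocol consists of a public deck $\theta_1,\dots,\theta_n$ with at most $M$ distinct values, a randomizer $\mathcal R$ with finitely many possible outputs, and an analyzer $\mathcal A$. The shuffler draws a secret uniform permutation $\pi$. User $i$, holding $x_i\in[0,1]^d$, receives $\theta_{\pi(i)}$ and sends the single message $\mathcal R(x_i,\theta_{\pi(i)})$. The analyzer sees the multiset of messages.

The protocol is $(\varepsilon,\delta)$-DP if changing one input from $x$ to $x'$ gives $\Pr_x[E]\le e^\varepsilon\Pr_{x'}[E]+\delta$ for every event $E$ on this multiset. Its MSE is the supremum over datasets of $\mathbb E|\mathcal A-\sum_ix_i|^2$.

This is Definition 3 of [19], with auxiliary inputs generated by shuffling as in that paper and with a message limit of one. Following [19], the *poisoning influence* is the largest $\ell_1$ shift in the expected estimate that $m$ corrupted users can cause while respecting the message limit.

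### 3.2 Probabilistic Tools

We use the Chernoff bound in this form: for $\eta\le1$, a sum of independent $[0,1]$ variables with mean $\mu$ deviates by more than $\eta\mu$ with probability at most $2e^{-\eta^2\mu/3}$.

**Fact 1** ([8, Prop. 1.1])**.** Let $a_{ij}\in[0,1]$, let $\pi$ be a uniform permutation, and let $X=\sum_ia_{i\pi(i)}$. Then $\Pr[|X-\mathbb EX|\ge t]\le2\exp(-t^2/(4\mathbb EX+2t))$.

A real polynomial is *stable* if it has no zero at which all variables have positive imaginary part. Taking a derivative in a nonnegative direction, or scaling variables by nonnegative numbers, gives a stable polynomial or zero. A random set $S$ is *strongly Rayleigh* if $\mathbb E\prod_{i\in S}\zeta_i$ is stable.

**Fact 2.** Let $S$ be a strongly Rayleigh set of fixed size $k$.

- (a) Its indicator variables are negatively associated [7].
- (b) If $S_0$ is $S$ with a uniformly random element deleted, then $\operatorname{Var}f(S)\le k\,\mathbb E\operatorname{Var}(f(S)\mid S_0)$ for every $f$. This is the spectral gap of the down-up walk [1, Thm. 1.1].

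The next lemma is a standard entropy argument (cf. [6]).

**Lemma 1.** Let $\mu$ be a negatively associated law on binary vectors, with mean $p$. Any law $\mu'$ with mean $p'$ satisfies $|p'-p|^2\le \mathrm{KL}(\mu'\|\mu)$.

*Proof.* Let $u$ keep the positive coordinates of $p'-p$ and be zero elsewhere. Negative association and Hoeffding's lemma give $\log\mathbb E_\mu e^{4\langle u,x-p\rangle}\le2|u|^2$. The variational formula for KL then gives $\mathrm{KL}\ge4|u|^2-2|u|^2=2|u|^2$. The same holds for the negative coordinates. Average the two bounds. □

## 4 The Summation Protocol

Fix $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $3\le M\le n$. Set
$$b=2^d,\qquad \eta=\varepsilon/64,\qquad \lambda=\lceil 3b\eta^{-2}\log(20n/\delta)\rceil .$$

### 4.1 Protocol overview

**Building block.** Consider a deck of $n_0$ subcubes of a cube $Q$, dealt at random to $n_0$ users. Each user draws $u_i$ uniformly from the cube on their card. Let $p$ be the density of $(u_1,\dots,u_{n_0})$. Define $\Lambda(n_0)$ to be $\lambda$ if $d=1$, $\lambda\log^3n$ if $d=2$, and $\lambda(n_0/\lambda)^{1-2/d}$ if $d\ge3$.

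**Lemma 2 (Dyadic deck).** For every cube $Q$ of side $w$ and every integer $n_0\in[\lambda,n]$, there is such a deck with at most $M/3$ distinct cards and the following properties.

- (a) $\operatorname{Var}\sum_iu_i=O\big(w^2(\Lambda(n_0)+n_0M^{-2/d})\big)$.
- (b) The density of each $u_i$ is within a factor $1\pm1/\lambda$ of uniform on $Q$.
- (c) With probability at least $1-\delta/10$, the vector $u$ is *typical*: every $u'\in Q^{n_0}$ that differs from $u$ in at most one coordinate satisfies $p(u)\le e^{\varepsilon/4}p(u')$.

The construction and proof are in Appendix A.

**Preprocessing.** Let $N=n^{d/(d+2)}$ if $d\le2$, and $N=\min\{n^{d/(d+2)},\,nM^{-2/d}\}$ if $d\ge3$. Let $r=N^{-1/d}\le1$. The deck has three *suits*, each built by Lemma 2.

| Suit $s$ | Cube $Q_s$ | Size $n_s$ | Data weight $\kappa_s$ |
|---|---|---|---|
| 1 | $[0,r]^d$ | $n-n_2-n_3$ | 1 |
| 2 | $[-1,2]^d$ | $\lceil3^d\lambda N\rceil$ | 1 |
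| 3 | $[-1,3]^d$ | $4^d\lambda$ | 0 |

Each of the first two suits is hidden by the next one. For $s\in\{1,2\}$ and all $x,\tilde x\in[0,1]^d$,
$$x+Q_s\subseteq\kappa_{s+1}\tilde x+Q_{s+1},\qquad \mu_s:=n_{s+1}\frac{\operatorname{vol}Q_s}{\operatorname{vol}Q_{s+1}}\ge\lambda. \tag{1}$$

### 4.2 Algorithms

**Algorithm 1 (randomizer).** On input $x$ and card $(s,v)$, draw $u$ uniformly from the cube $v$ and set $y=\kappa_sx+u$. Round each coordinate of $y$ to a neighboring multiple of $1/n$, randomly and without bias. Send the result.

**Algorithm 2 (analyzer).** Let $a$ be the sum of the centers of all cubes in the deck. On messages $y_1,\dots,y_n$, output $\frac{n}{n-n_3}\big(\sum_iy_i-a\big)$.

### 4.3 Main guarantee

**Theorem 1.** For every $d$ there is a constant $C$ such that, if $n\ge C\lambda^{(d+2)/2}$, the $M$-card protocol above satisfies:

1. **Privacy.** It is $(\varepsilon,\delta)$-DP.
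2. **Accuracy.** It is unbiased. Its MSE is $O(\lambda\Psi_d(n,M))$ for $d\ne2$, and $O(\lambda\Psi_2(n,M)\log^3n)$ for $d=2$.
3. **Robustness.** Any $m$ corrupted users change the output by at most $6dm$ in $\ell_1$. Their influence on the estimated mean is therefore at most $6dm/n$.
4. **Communication.** Each user receives $O(\log M)$ bits and sends one message of $O(\log n)$ bits.

The hypothesis ensures $n_2,n_3\le n/4$, so the deck is well defined. Item 4 is immediate.

### 4.4 Privacy Analysis

Rounding is post-processing, so we analyze the unrounded messages. We condition on every user's suit, which is independent of the data. The noise vectors of the three suits are then independent.

Suppose user 1 changes from $x$ to $x'$. If this user has suit 3, nothing changes. Otherwise, let $s$ be the user's suit and let $T$ be the set of users of suit $s+1$. Put $U=x+Q_s$ and $U'=x'+Q_s$. For a vector $y$ of labeled messages, let $\Gamma(y)$ and $\Gamma'(y)$ count the users of $\{1\}\cup T$ whose messages lie in $U$ and in $U'$.

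**Step 1: The two counts are close.** By (1) and Lemma 2(b), the number of users of $T$ landing in $U$ has mean within a factor $1\pm1/\lambda$ of $\mu_s$.

Attach the noise $\xi_j$ to each card $j$ before the deal. The count is then $\sum_ia_{i\pi(i)}$, where $a_{ij}=\mathbf 1[\kappa_{s+1}x_i+\xi_j\in U]$. Its conditional mean given $\xi$ is $\sum_j|T|^{-1}\sum_ia_{ij}$, a sum of independent $[0,1]$ variables. Apply the Chernoff bound to this conditional mean, and then Fact 1 with $t=\eta\mu_s$. Each fails with probability at most $2e^{-\eta^2\lambda/5}\le\delta/10$.

The same argument applies to $U'$. User 1 adds at most one to each count. Hence $\Gamma,\Gamma'\in(1\pm3\eta)\mu_s$ except with probability $4\delta/10$.

Call $y$ *good* if $0<\Gamma(y)\le e^{\varepsilon/2}\Gamma'(y)$ and, under input $x$, the noise vectors of suits $s$ and $s+1$ are typical. Then $\Pr_x[\text{good}]\ge1-\delta$.

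**Step 2: Swapping two messages.** Let $f$ and $f'$ be the densities of $y$ under $x$ and $x'$. Take a good $y$ and a user $i\in\{1\}\cup T$ with $y_i\in U'$. Let $z$ be $y$ with coordinates $1$ and $i$ exchanged, so that $z_1\in U'$ and $z_i\in U$.

Explaining $z$ under $x'$, instead of $y$ under $x$, changes at most one noise coordinate in each of the two suits. By (1), the new coordinates remain in their cubes. Lemma 2(c) gives $f(y)\le e^{\varepsilon/2}f'(z)$.

The swap preserves the multiset and both counts. For every event $E$ on the multiset,
$$\begin{aligned}\Pr_x[E\cap\text{good}]&=\sum_{i\in\{1\}\cup T}\int_{E\cap\text{good}}\frac{\mathbf 1[y_i\in U']}{\Gamma'(y)}f(y)\,dy\\&\le e^\varepsilon\sum_{i\in\{1\}\cup T}\int_{E\cap\{\Gamma>0\}}\frac{\mathbf 1[z_i\in U]}{\Gamma(z)}f'(z)\,dz\le e^\varepsilon\Pr_{x'}[E].\end{aligned}$$
This proves Item 1. □

### 4.5 Accuracy Analysis

The total noise has mean $a$ and is independent of the deal. Suit 3 discards a uniform sample of $n_3$ inputs. The factor $n/(n-n_3)\le4/3$ makes the output unbiased. Sampling and rounding contribute variance $O(\lambda)$, and Lemma 2(a) bounds the rest.

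For $d\le2$, we have $r^2n=N=n^{d/(d+2)}$. The suits contribute $O(\Lambda(n)+\lambda n^{d/(d+2)}M^{-2/d})$ in total.

For $d\ge3$, since $M\le n$, suit 1 contributes $O(\lambda n(NM)^{-2/d})$. Suits 2 and 3 contribute $O(\lambda(N^{1-2/d}+NM^{-2/d}))$. The two upper bounds that define $N$ give
$$N^{1-2/d}\le n(NM)^{-2/d}\qquad\text{and}\qquad NM^{-2/d}\le n(NM)^{-2/d}.$$
Finally, $n(NM)^{-2/d}$ is the larger of the two terms of $\Psi_d(n,M)$. This proves Item 2. □

### 4.6 Robustness Analysis

Every admissible message lies in $[-1,3]^d$, and a missing message counts as $0$. Replacing $m$ messages changes each output coordinate by at most $\frac43\cdot4m\le6m$. This holds in every execution, even if the users are corrupted after the deal. It proves Item 3. □

## 5 Lower Bound

**Theorem 2.** For every $d$ there is $c>0$ such that, for $n\ge3$ and $1\le M\le n$, every $(1,1/10)$-DP $M$-card protocol has MSE at least $c\,\Psi_d(n,M)/\log^6n$.

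Let $V$ be the MSE, which we may assume is finite, and put $\ell=\log(3n)$. Averaging over the analyzer's coins does not increase $V$, so we take $\mathcal A$ to be deterministic.

We first note that $V\ge c$. Compare the all-zero dataset with one in which a single input is $(1,0,\dots,0)$. By privacy, on one of them the first output coordinate is wrong by at least $1/2$ with probability at least $0.9/(1+e)$.

### 5.1 Consequences of accuracy

Let $B\subseteq[n]$ be a uniformly random set of $t+1$ card indices, and let $A=[n]\setminus B$. Each card $j\in B$ gets an independent uniform input $X_j$ and produces a message $Y_j$. The cards in $A$ get input $0$ and produce a multiset $H$.

This is the execution of the protocol on $t+1$ uniform inputs and $n-t-1$ zeros. The error $\mathsf{Err}$ therefore satisfies $\mathbb E|\mathsf{Err}|^2\le V$. Define the decoder $g_j(y)=\mathbb E[X_j\mid Y_j=y]$, setting it to $0$ on impossible messages. It depends only on $\theta_j$.

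**Lemma 3 (Projection).** There are functions $W_B$ and $\Phi_{B,j}$ on multisets such that, for a uniformly random $j\in B$, the quantity
$$D:=\Phi_{B,j}(H+Y_j)-W_B(H)-g_j(Y_j)$$
satisfies $\mathbb E|D|^2\le V/(t+1)$. Moreover, $\mathbb E|W_B(H)|^2\le V$ and $\mathbb E|g_j(Y_j)-X_j|^2\le V/n$.

*Proof.* Fix $B$ and set $W_B(H)=\mathbb E[\mathsf{Err}\mid H]$. The analyzer sees only a multiset, so
$$\mathbb E[\mathsf{Err}\mid H,X_j,Y_j]=\Phi_{B,j}(H+Y_j)-X_j$$
for some function $\Phi_{B,j}$. Let $\Delta_j$ be this expression minus $W_B(H)$.

By independence, $W_B(H)$ and the $\Delta_j$ are mutually orthogonal projections of $\mathsf{Err}$. Averaging over $B$ gives $\mathbb E|W_B|^2+\mathbb E\sum_{j\in B}|\Delta_j|^2\le V$. Since $D=\mathbb E[\Delta_j\mid H,Y_j]$, the first two bounds follow.

For the last bound, take $B=[n]$. Then $X_j+\Delta_j$ is a function of $Y_j$, and $g_j(Y_j)$ predicts $X_j$ at least as well. □

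### 5.2 The probe experiment

Let $\sigma^2=100V/n$. Draw a uniform card index $J$, a uniform input $X$, and $Y=\mathcal R(X,\theta_J)$. Let $G$ be the event $|g_J(Y)-X|\le\sigma$. By Lemma 3, $\gamma:=\Pr[G]\ge0.99$.

For $k\ge1$ and $0\le t\le n-1$, define the experiment $\mathcal E(k,t)$ as follows.

1. Draw $J$ from its law given $G$. Draw $k$ independent *probes* from the law of $(X,Y)$ given $J$ and $G$.
2. Let $B$ consist of $J$ and $t$ other uniformly random indices. The cards in $A=[n]\setminus B$ produce messages on input $0$, forming $H$.
3. Shuffle $H$ and the $k$ probe messages into a sequence $Z$ of length $n'=k+n-1-t$. The observer sees $\mathcal O=(J,B,Z)$.

The tuple consisting of $J$, $B$, $H$ and one probe has the law of Section 5.1 conditioned on $G$. So the bounds of Lemma 3 hold for it up to a factor $1/\gamma\le2$.

Let $S$ be the set of probe positions. Write
$$p_i=\Pr[i\in S\mid\mathcal O],\qquad p_{il}=\Pr[i,l\in S\mid\mathcal O],\qquad c_{il}=p_ip_l-p_{il}\quad(i\ne l).$$
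We measure how recognizable the probes are by
$$\beta(k,t)=\frac1k\,\mathbb E\sum_ip_i^2=\mathbb E\,p_I,$$
where $I$ is a uniformly random element of $S$. Since $\sum_ip_i=k$, Cauchy–Schwarz gives
$$\beta(k,t)\ge k/n'\ge1/2\qquad\text{for }k\ge n. \tag{2}$$

**The posterior is strongly Rayleigh.** Let $\nu$ be the law of a probe message given $J$, and let $R_a$ be the law of $\mathcal R(0,\theta_a)$. The posterior weight of $S$ is proportional to $\prod_{i\in S}\nu(Z_i)$ times the permanent of $(R_a(Z_i))_{a\in A,\,i\notin S}$. Its generating polynomial is therefore obtained from
$$\prod_{a\in A}\Big(\sum_iR_a(Z_i)\,\partial_i\Big)\prod_i\zeta_i$$
by the scaling $\zeta_i\mapsto\nu(Z_i)\zeta_i$. This polynomial is stable, so Fact 2 applies given $\mathcal O$. In particular, $c_{il}\ge0$.

### 5.3 Privacy hides a few probes

**Lemma 4.** $\gamma\,\beta(k,0)\le eMk(2\sigma)^d+1/10$.

*Proof.* Consider the following attack on the real protocol. For each distinct card value $\theta_j$ with $\Pr[G\mid J=j]>0$:

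- add $k-1$ fresh probe messages for $j$ to the observed multiset, and shuffle;
- sample a set of $k$ positions from the posterior of $\mathcal E(k,0)$ with $J=j$, if it is defined;
- output the balls of radius $\sigma$ around the decodings $g_j$ of the messages at these positions.

The union $\mathcal L$ of all these balls has volume at most $Mk(2\sigma)^d$.

Run the attack on the dataset $(X,0,\dots,0)$, with $X$ uniform. Condition on the event $G$ for the first user's card and message. The iteration for that user's card then reproduces $\mathcal E(k,0)$, with the user's message as one of the probes. It selects that message with probability $\beta(k,0)$. Hence $\Pr[X\in\mathcal L]\ge\gamma\beta(k,0)$.

For every $x$, privacy gives $\Pr_x[x\in\mathcal L]\le e\Pr_0[x\in\mathcal L]+1/10$. Integrate over $x$. □

### 5.4 Accuracy keeps the probes hidden

In this subsection $k\le2n$, so that $n'+1\le3n$. Write $g_i=g_J(Z_i)$ and $\Sigma=\sum_{i\in S}g_i$.

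The real analyzer was never run on $k$ copies of one card. The next lemma shows that its accuracy nevertheless transfers to the experiment.

**Lemma 5 (Transfer).** $\mathbb E\operatorname{Var}(\Sigma\mid\mathcal O)\le4V\big(1+\frac{k}{t+1}\big)$.

*Proof.* Let $Z_{S^c}$ be the multiset of messages outside $S$, and define $f(S)=W_B(Z_{S^c})+\sum_{i\in S}g_i$. Write $S=S_0\cup\{I\}$, with $I$ uniform in $S$. By the definition of $D$, applied to $H=Z_{S^c}$ and the probe at position $I$,
$$f(S)=\Phi_{B,J}(Z_{S_0^c})+\sum_{i\in S_0}g_i-D.$$
The first two terms are determined by $\mathcal O$ and $S_0$. Fact 2(b) and Lemma 3 give
$$\mathbb E\operatorname{Var}(f\mid\mathcal O)\le k\,\mathbb E|D|^2\le 2kV/(t+1).$$
Now use $\Sigma=f-W_B(H)$ and $\mathbb E|W_B(H)|^2\le2V$. □

Lemma 5 is useful only if $t$ grows with $k$. Removing cards, however, could expose the probes. It does so slowly.

**Lemma 6 (Removing a card).** For $t\le n-2$, we have $\beta(k,t+1)-\beta(k,t)\le\ell/k$.

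*Proof.* In $\mathcal E(k,t)$, choose $a\in A$ uniformly. Reveal $a$ and the position $L$ of its message. Deleting that position produces $\mathcal E(k,t+1)$, and the deleted message and position carry no further information about the remaining ones. Thus $\beta(k,t+1)=\frac1k\mathbb E|p'|^2$, where $p'_i=\Pr[i\in S\mid\mathcal O,a,L]$.

Since $\mathbb E[p'\mid\mathcal O]=p$, the increase in $\beta$ is $\frac1k\mathbb E|p'-p|^2$. By Lemma 1, $\mathbb E|p'-p|^2$ is at most the mutual information between $S$ and $L$ given $(\mathcal O,a)$. This is at most $\log n'\le\ell$. □

The dependence on $M$ also enters through the following bound, proved in Appendix B. Terms with $p_l=0$ are omitted.

**Lemma 7 (Few card values).** $\mathbb E\sum_{i\ne l}c_{il}^2/p_l\le8M\ell$.

**Lemma 8 (Adding a probe).** Let $k\ge2$ and $\rho>0$, and put $\psi(\rho)=2(2\rho+4\sigma)^d$. Then
$$\beta(k,t)-\beta(k-1,t)\le\min\Big\{\psi(\rho),\frac{\sqrt{8M\ell\,\psi(\rho)}}{k-1}\Big\}+\frac{2\,\mathbb E\operatorname{Var}(\Sigma\mid\mathcal O)}{\rho^2k(k-1)},$$
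where the variance refers to $\mathcal E(k,t)$.

*Proof.* Let $(I,L)$ be a uniform ordered pair of distinct probe positions. Then $\Pr[I=i,L=l\mid\mathcal O]=p_{il}/(k(k-1))$.

Revealing and deleting position $L$ produces $\mathcal E(k-1,t)$, with posterior marginals $p_{iL}/p_L$. The left side of the lemma therefore equals $\mathbb E\Delta$, where
$$\Delta=p_I-p_{IL}/p_L=c_{IL}/p_L\in[0,1].$$
Call the pair *near* if $|g_I-g_L|\le\rho$, and *far* otherwise.

*Near pairs.* If the pair is near, the two probe inputs are within distance $\rho+2\sigma$. Given $J$, these inputs are independent and have density at most $1/\Pr[G\mid J]$. In the experiment, this density bound has expectation at most $1/\gamma$. Hence $\Pr[\text{near}]\le\psi(\rho)$, which gives the first entry of the minimum.

Since $p_{il}\le p_l$, Lemma 7 gives $\mathbb E\Delta^2\le8M\ell/(k(k-1))$. Cauchy–Schwarz gives the second entry.

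*Far pairs.* Because $|S|$ is fixed, $\sum_{l\ne i}c_{il}=p_i(1-p_i)$. Expanding the variance gives
$$\operatorname{Var}(\Sigma\mid\mathcal O)=\tfrac12\sum_{i\ne l}c_{il}|g_i-g_l|^2 .$$
Using $p_{il}\le p_l$ and $c_{il}\ge0$, we obtain
$$\mathbb E[\Delta\mathbf 1_{\text{far}}]\le\frac{\mathbb E\sum_{i\ne l}c_{il}|g_i-g_l|^2}{\rho^2k(k-1)},$$
which is the last term of the lemma. □

### 5.5 Proof of Theorem 2

Let $K=\lfloor1/(30M(2\sigma)^d)\rfloor$, and suppose for now that $K\ge2$. Then
$$K\ge c\,(n/V)^{d/2}/M. \tag{3}$$
Lemma 4 gives $\beta(K,0)\le1/5$, so $K<n$ by (2).

**Step 1: From $K$ probes to $n$ probes.** Put $k_q=2^qK$, and let $q^*$ be the first index with $k_{q^*}\ge n$. Then $q^*\le2\ell$ and $k_{q^*}<2n$. Start at $(K,0)$. In stage $q<q^*$, first raise $t$ to $t_q=\lfloor k_q/(20\ell^2)\rfloor$, and then raise $k$ from $k_q$ to $2k_q$.

By (2), $\beta$ ends at $1/2$ or more. By Lemma 6, all card removals together add at most $\sum_qt_q\ell/k_q\le1/10$. The added probes must therefore contribute at least $1/5$.

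While probes are added, $k/(t_q+1)\le40\ell^2$. Lemma 5 then bounds the variance by $164V\ell^2$. Summing Lemma 8 gives, for any radii $\rho_q>0$,
$$\frac15\le\sum_{q<q^*}\left[\min\Big\{k_q\psi(\rho_q),\sqrt{8M\ell\,\psi(\rho_q)}\Big\}+\frac{164V\ell^2}{\rho_q^2k_q}\right]. \tag{4}$$

**Step 2: The first term of $\Psi_d$.** Let $\rho=c_1(M\ell^3)^{-1/d}$ for a small constant $c_1$. If $\sigma\ge\rho$, then $V=n\sigma^2/100\ge cnM^{-2/d}\ell^{-6}$, which suffices.

Otherwise $K\ge2$, and we apply (4) with every $\rho_q=\rho$. The square-root terms sum to at most $8(6c_1)^{d/2}\le1/10$. Hence $V\ell^2\ge c\rho^2K$. By (3),
$$V^{(d+2)/2}\ge c\,n^{d/2}M^{-(d+2)/d}\ell^{-2-6/d}.$$
Thus $V\ge c\,n^{d/(d+2)}M^{-2/d}\ell^{-6}$.

**Step 3: The second term of $\Psi_d$.** For $d\le2$ this term is $1$, and we have already shown $V\ge c$. Let $d\ge3$, and let $c_2$ be a small constant. If $n\sigma^d\ge c_2$, then $V\ge cn^{1-2/d}$, which suffices.

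Otherwise $K\ge2$, because $M\le n$. We have $\psi(\rho)\le C(\rho^d+\sigma^d)$ and $\sum_{q<q^*}k_q<2n$. So the $\sigma^d$ terms contribute at most $1/10$ to (4). Choose $\rho_q^{d+2}=V\ell^2/k_q^2$. Then
$$\frac1{10}\le C\sum_{q<q^*}\Big(\frac{V\ell^2}{k_q^{1-2/d}}\Big)^{d/(d+2)}.$$
Since $d\ge3$, the terms decrease geometrically, and so $V\ell^2\ge cK^{1-2/d}$. Substituting (3) gives
$$V\ge c\,\big(nM^{-2/d}\big)^{1-2/d}\,\ell^{-4/d}.$$
Together, Steps 2 and 3 prove the theorem. □

## 6 Discussion

**Scope of the lower bound.** Theorem 2 concerns one card per user, a deck known to the analyzer, and a common randomizer. Definition 3 of [19] also permits arbitrary joint distributions of auxiliary inputs. That would include a trusted dealer whose secret masks sum to Laplace noise, and the theorem does not apply to such a dealer.

**Scope of the protocol.** Privacy is proved for honest executions, as in Definition 3 of [19]. We do not analyze dropout or collusion between users and the analyzer. The constants are large and grow exponentially with $d$, so the results are asymptotic.

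**Remaining gaps.** The two theorems match only up to logarithmic factors. We do not determine the optimal dependence on $\varepsilon$ and $\delta$.

## 7 Conclusion

A shuffled public deck changes the power of a single message polynomially. In fixed dimension and at the privacy levels above, it removes the polynomial error for $d\le2$ and lowers the exponent from $d/(d+2)$ to $(1-2/d)^2$ for $d\ge3$. No analyzer can achieve a better exponent, and the optimal exponent is compatible with poisoning influence $O(m/n)$.

## A Proof of Lemma 2

**Construction.** Level $e$ consists of the $b^e$ dyadic subcubes of $Q$ of side $w2^{-e}$. Let $h_{\max}$ be the largest integer $h\ge0$ such that $h=0$ or $6b^h\le M$. Levels $0,\dots,h_{\max}$ contain at most $M/3$ cubes, and $4^{-h_{\max}}=O(M^{-2/d})$.

For a candidate depth $h$ and $1\le e\le h$, define
$$\omega_e=\begin{cases}\frac14(3/4)^{e-1}&d=1,\\ 1/h&d=2,\\ \frac14(3/4)^{h-e}&d\ge3.\end{cases}$$
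Then $\sum_e\omega_e\le1$. Put $\lambda_e=\lceil\lambda/\omega_{e+1}^2\rceil$ for $0\le e<h$, and $\operatorname{size}(h)=\sum_{e<h}b^e\lambda_e+b^h\lambda$.

Choose the largest $h\le h_{\max}$ with $\operatorname{size}(h)\le n_0$. One exists because $\operatorname{size}(0)=\lambda$. The deck has $\lambda_e$ copies of each cube at level $e<h$. The remaining cards are spread as evenly as possible over the cubes at level $h$, the *leaves*. Write $\lambda_v\ge\lambda$ for the number of copies of cube $v$.

**Part (a).** The sum of the noises does not depend on the deal, so its variance is
$$O\Big(w^2\Big(\sum_{e<h}\lambda_e(b/4)^e+n_04^{-h}\Big)\Big).$$
If $h=h_{\max}$, then $n_04^{-h}=O(n_0M^{-2/d})$. Otherwise $n_0<\operatorname{size}(h+1)$. It therefore suffices to bound the sum over $e$ and $4^{-h}\operatorname{size}(h+1)$ by $O(\Lambda(n_0))$.

- For $d=1$, we have $\lambda_e=O(\lambda(16/9)^e)$, and both quantities are $O(\lambda)$.
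- For $d=2$, both are $O(\lambda(h+1)^3)$, and $h=O(\log n)$.
- For $d\ge3$, we have $\lambda_e=O(\lambda(16/9)^{h-e})$ and $b/4\ge2>16/9$. Both quantities are $O(\lambda(b/4)^h)$. Since $\lambda b^h\le n_0$, this is $O(\lambda(n_0/\lambda)^{1-2/d})$.

**Part (b).** Every level above the leaves contributes a constant density. Leaf multiplicities differ by at most one. The relative deviation from uniform is thus at most $b^h/n_0\le1/\lambda$.

**Part (c).** For a cube $v$, let $A_v$ be the number of points $u_i$ in $v$ minus the number of cards whose cubes are contained in $v$. This is a function of $u$. It counts the points that enter $v$ from strictly larger cards.

Generate the points from the root downward. At a non-leaf cube $v$, each of $A_v+\lambda_v$ points chooses a uniform child. The resulting leaf counts have probability
$$\prod_{v\text{ non-leaf}}\frac{(A_v+\lambda_v)!\;b^{-(A_v+\lambda_v)}}{\prod_{v'\text{ child of }v}A_{v'}!}.$$
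The total of $A_v+\lambda_v$ over each level is deterministic, and $A_Q=0$. Given the leaf counts, the random deal makes all assignments of users to leaves equally likely. Each has conditional probability $\prod_{v\text{ leaf}}(A_v+\lambda_v)!/n_0!$. Points are uniform within their leaves. Hence, whenever all $A_v\ge0$,
$$p(u)\propto\prod_{v\ne Q}\frac{(A_v+\lambda_v)!}{A_v!}. \tag{5}$$

For $v$ at level $e\ge1$, the count $A_v$ is a sum of independent indicators, one per card. Its mean $\bar A_e$ depends only on $e$ and satisfies $\bar A_e\ge\lambda_{e-1}/b\ge\lambda/(b\omega_e^2)$. There are at most $n$ cubes. By the Chernoff bound, with probability at least $1-\delta/10$, every cube satisfies
$$|A_v-\bar A_e|\le\eta\omega_e\bar A_e.$$
Note also that $\eta\omega_e\bar A_e\ge1$.

On this event, move one point. At each level where it moves from a cube $v$ to a different cube $v'$, the expression (5) is multiplied by
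$$\frac{A_v}{A_{v'}+1}\cdot\frac{A_{v'}+1+\lambda_{v'}}{A_v+\lambda_v}.$$
In each fraction, the numerator and denominator are at least $\bar A_e/2$ and differ by at most $4\eta\omega_e\bar A_e$. So each fraction has logarithm at most $8\eta\omega_e$ in absolute value. Summing over levels gives $|\log(p(u')/p(u))|\le16\eta=\varepsilon/4$. □

## B Proof of Lemma 7

Let $\chi$ be the indicator vector of $S$. Given $\mathcal O$, let
$$\mathrm{TC}=\sum_i\mathsf H(\chi_i)-\mathsf H(\chi),$$
where $\mathsf H$ denotes entropy. This is the minimum KL divergence from the law of $\chi$ to a product law.

**Step 1: $\mathbb E\,\mathrm{TC}\le2M\ell$.** Fix $J$ and $B$. Give each position a *type*, which is either "probe" or the value of the card that produced its message. There are at most $M+1$ types.

Consider a reference model with independent positions. Each position draws its type according to the true type frequencies, and then draws a message of that type. The real experiment is this model conditioned on the type counts. That event has probability at least $(n'+1)^{-(M+1)}$ [10, Thm. 11.1.4]. The divergence between the two joint laws is therefore at most $(M+1)\log(n'+1)\le2M\ell$.

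In the reference model, $\chi$ has a product law given $Z$. The chain rule and data processing give the claim.

**Step 2: Covariances are bounded by $\mathrm{TC}$.** Fix $\mathcal O$ and a set $U$ of positions. For $l\in U$, conditioning on $\chi_l=1$ lowers the mean of $\chi_i$, for each $i\notin U$, by $c_{il}/p_l$. Applying Lemma 1 to $\chi_{U^c}$ gives
$$\sum_{i\notin U}\frac{c_{il}^2}{p_l}\le p_l\,\mathrm{KL}\big(\operatorname{law}(\chi_{U^c}\mid\chi_l=1)\,\big\|\,\operatorname{law}(\chi_{U^c})\big)\le\mathsf I(\chi_l;\chi_{U^c}),$$
where $\mathsf I$ denotes mutual information. By subadditivity of entropy,
$$\sum_{l\in U}\mathsf I(\chi_l;\chi_{U^c})\le\sum_{l\in U}\mathsf H(\chi_l)-\mathsf H(\chi_U\mid\chi_{U^c})\le\mathrm{TC}.$$

Now choose $U$ uniformly at random. Each ordered pair $i\ne l$ has $l\in U$ and $i\notin U$ with probability $1/4$. Hence $\sum_{i\ne l}c_{il}^2/p_l\le4\,\mathrm{TC}$, and Step 1 completes the proof. □
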